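# Residual-based extreme value estimation with almost as many covariates as observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be learned about the right tail of the errors in a linear regression with $n$ observations and $p<n$ covariates. The coefficients are arbitrary, the covariates are centered Gaussian, and the errors are i.i.d. and independent of the covariates, with extreme value index $\gamma>0$ and a left tail no heavier than the right one. The answer is governed by a number $K_n$, equal to $n\{(n-p)/(n\log n)\}^{1/(2\gamma)}$, $(n-p)/\log^2n$ or $(n-p)/\log n$ according as $\gamma$ is below, at or above $1/2$. Under the usual second-order conditions, we construct estimators that are asymptotically equivalent to the Hill and Weissman estimators based on the $k$ largest true errors whenever $k=o(K_n)$. This allows $p/n\to1$. When $K_n$ grows at least like a power of $n$, we prove a matching lower bound: the local minimax rate for $\gamma$ over a Hall–Welsh class is the larger of the i.i.d. rate and $K_n^{-1/2}$. If $\gamma<1/2$ and $n-p\le n^a$ with $a<1-2\gamma$, some error distribution with index $\gamma$ cannot be distinguished from a Gaussian one.

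**MSC 2020 subject classifications:** 62G32, 62J05, 62C20

**Keywords:** Compressed sensing, heavy tails, high-dimensional regression, minimax rates, residuals

## 1 Introduction

**Background** A standard approach to extremal regression, going back to McNeil and Frey (2000), is to fit a model and treat its residuals as if they were the errors. The justification is that the fit uses the whole sample and is therefore much more accurate than the extreme value step. Girard et al. (2021) and Oesting and Stupfler (2025) made this precise. The latter show that the estimators of Hill (1975) and Weissman (1978) keep their i.i.d. limits if all but a few residuals are close to the errors. One of their motivations is to accommodate many covariates, but their regression theorem concerns a fixed number of parameters estimated at rate $\sqrt n$.

With many covariates, residuals are no longer close to the errors. Their empirical process can be biased unless $p^2/n\to0$ (Mammen, 1996). When $p/n$ has a limit in $(0,1)$, leave-one-out residuals behave like errors plus non-vanishing Gaussian noise (El Karoui and Purdom, 2018). Work on high-dimensional extremes (Sasaki et al., 2024; Tang et al., 2024; Chen and Zhou, 2026) allows richer covariate effects than ours, but relies on sparsity. This leaves two questions.

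(i) Without sparsity, how many covariates can be filtered out at no cost to the extreme value analysis?

(ii) Beyond that point, what accuracy is still possible, by any method?

**Contribution of the paper** We answer both questions for the homoskedastic linear model with Gaussian design. Write $m=n-p$ and

$$K_n(\gamma)=\begin{cases} n\left(\dfrac{m}{n\log n}\right)^{1/(2\gamma)},&\gamma<1/2,\\[2mm] m/\log^2 n,&\gamma=1/2,\\ m/\log n,&\gamma>1/2.\end{cases}$$

First, under standard tail conditions, estimators based on the $k$ largest errors can be reproduced from the data up to $o_{\mathbb P}(k^{-1/2})$ as soon as $k=o(K_n)$. The procedure is randomized and requires one linear program. An accurate fit is not needed. For Student errors with three degrees of freedom and $k$ of optimal order, it suffices that $m\gg n^{5/7}\log n$, a range in which the prediction error of least squares may diverge.

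Second, $K_n$ is the right quantity, logarithms included. If $K_n$ grows at least polynomially, the local minimax rate for $\gamma$ is $\max(n^{\rho/(1-2\rho)},K_n^{-1/2})$, where $\rho<0$ is the second-order parameter. The first term is the i.i.d. rate of Hall and Welsh (1984). We obtain the corresponding rate for extreme error quantiles too. The lower bound is the main technical step, particularly for $\gamma>1/2$, where the noise that hides the large errors is produced by other large errors and is not Gaussian given the design.

The estimator combines known devices. Annihilating the design and recovering large errors by $\ell^1$ minimization is due to Candès and Tao (2005), and Gribonval et al. (2012) studied the compressibility of heavy-tailed vectors. Our correction step is a split-sample form of debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). El Karoui and Purdom (2018) proposed deconvolving residuals for the bootstrap. Once the design is removed, the task is to learn the law of an i.i.d. vector from $m$ linear measurements. Fan et al. (2026) show that learning a general sub-Gaussian law from noisy measurements takes $m=n^{1-o(1)}$. A Pareto tail turns out to need polynomially fewer.

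Section 2 gives the model and the estimators. Section 3 states the main results, and Section 4 treats least squares residuals and conditional quantiles. Proofs are in Appendices A and B.

## 2 Model setting and assumptions

The following condition is in force throughout.

$\mathcal G$  We observe $(X,Y)$ with $Y=X\beta+\varepsilon\in\mathbb R^n$, where $\beta\in\mathbb R^p$ is arbitrary and $1\le p=p(n)<n$. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. The errors $\varepsilon_i$ are i.i.d. with distribution $F$ and independent of $X$.

The errors need not be centered, so they include any intercept. Let $\overline F=1-F$ and let $q$ be the quantile function of $F$. Our tail condition is second-order regular variation together with a bound on the left tail.

$\mathcal C_2(\gamma,\rho,A)$  One has $F(-t)=O(\overline F(t))$ as $t\to\infty$. There are $\gamma>0$, $\rho<0$ and a function $A$ of constant sign, tending to 0, such that for all $x>0$,
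$$\lim_{t\to\infty}\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma}}{A(1/\overline F(t))}=x^{-1/\gamma}\,\frac{x^{\rho/\gamma}-1}{\gamma\rho}.$$

For $z\in\mathbb R^n$, let $\mathrm{Hill}_k(z)=k^{-1}\sum_{i\le k}\log(z_{n-i+1:n}/z_{n-k:n})$. The *oracle* estimators of $\gamma$ and $q_n=q(1-k/n)$ are $\widetilde\gamma=\mathrm{Hill}_k(\varepsilon)$ and $\widetilde q=\varepsilon_{n-k:n}$. We construct feasible versions in three steps.

*Step 1: remove the covariates.* Let the rows of the $m\times n$ matrix $O$ be a uniformly chosen orthonormal basis of $\mathrm{col}(X)^\perp$. Draw an independent $m\times n$ standard Gaussian matrix $G_0$ and set $B=(G_0G_0^\top)^{1/2}O$. Then $BY=B\varepsilon$. Put $\ell=\lfloor\min(m/2,n/\log n)\rfloor$, and let $B_1,B_2$ be two disjoint blocks of $\ell$ rows of $B$.

*Step 2: build residuals.* Let $\check\varepsilon$ minimize $\|z\|_1$ subject to $B_1z=B_1Y$, and set
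$$\widehat\varepsilon=\check\varepsilon+\ell^{-1}B_2^\top B_2(Y-\check\varepsilon),\qquad s=\ell^{-1}\|B_2(Y-\check\varepsilon)\|.$$
We shall see that $\widehat\varepsilon$ is essentially $\varepsilon$ plus Gaussian noise with standard deviation $s$.

*Step 3: correct for the noise.* For $Z$ standard Gaussian, let
$$\Lambda(\gamma,t)=\mathbb E\big[(1-tZ)^{-1/\gamma};\,|tZ|\le\tfrac12\big],\qquad H(\gamma,t)=\int_1^\infty x^{-1/\gamma-1}\frac{\Lambda(\gamma,t/x)}{\Lambda(\gamma,t)}\,dx .$$
With $T=\widehat\varepsilon_{n-k:n}$ and $h=\mathrm{Hill}_k(\widehat\varepsilon)$, let $\widehat\gamma$ be the solution in $[h/2,2h]$ of $H(\widehat\gamma,s/T)=h$. Finally, set
$$\widehat q=T\,\Lambda(\widehat\gamma,s/T)^{-\widehat\gamma},\qquad \widehat q^{\,*}(\tau)=\Big(\frac{k}{n(1-\tau)}\Big)^{\widehat\gamma}\,\widehat q .$$
In the results below these quantities are uniquely defined with probability tending to 1. Otherwise they may be set to 1.

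## 3 Main results

### 3.1 Equivalence with the oracle estimators

**Theorem 3.1** (Oracle asymptotics). *Assume $\mathcal C_2(\gamma,\rho,A)$. Let $k\to\infty$ with $\sqrt kA(n/k)\to\lambda\in\mathbb R$ and $k=o(K_n(\gamma))$.*

*(i) Then $\sqrt k(\widehat\gamma-\widetilde\gamma)\to0$ and $\sqrt k(\widehat q/\widetilde q-1)\to0$ in probability. In particular, $\sqrt k(\widehat\gamma-\gamma)\overset d\to\mathcal N(\lambda/(1-\rho),\gamma^2)$.*

*(ii) If $d_n=k/\{n(1-\tau_n)\}\to\infty$ and $\log d_n=o(\sqrt k)$, then*
$$\frac{\sqrt k}{\log d_n}\Big(\frac{\widehat q^{\,*}(\tau_n)}{q(\tau_n)}-1\Big)\overset d\longrightarrow\mathcal N\Big(\frac\lambda{1-\rho},\gamma^2\Big).$$

**Remark 3.1** (Comparison with Oesting and Stupfler, 2025). For data corrupted by Gaussian noise of size $s$, their Corollary 4.1 requires $s\sqrt{k\log n}=o(q_n)$. Step 3 needs only $s\sqrt{\log n}=o(q_n)$. Step 2 delivers such a noise level when $k=o(K_n)$.

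### 3.2 Minimax rates

Since $K_n(\gamma)$ depends on $\gamma$, we localize the class of Hall and Welsh (1984). Fix $\gamma_0>0$, $\rho<0$ and $L>1$. Let $\mathcal F_n$ consist of all $F$ for which there are $c\in[1/L,L]$ and $\gamma$ with $|\gamma-\gamma_0|\le1/\log n$ such that
$$|\overline F(t)-ct^{-1/\gamma}|\le Lt^{(\rho-1)/\gamma}\quad\text{and}\quad F(-t)\le Lt^{-1/\gamma}\qquad(t\ge1).$$
Put $k_n^*=n^{-2\rho/(1-2\rho)}$ and $\kappa_n=\min(k_n^*,K_n(\gamma_0))$.

**Theorem 3.2** (Minimax rates for the index and extreme quantiles). *Suppose that $K_n(\gamma_0)\ge n^a$ for some $a>0$, and that $L$ exceeds a constant depending on $(\gamma_0,\rho)$. Let $0<n(1-\tau_n)\le1$.*

*(i) For any $M_n\to\infty$, the choice $k=\lceil\kappa_n/\min(M_n,\log n)\rceil$ gives*
$$\sup_{F\in\mathcal F_n,\ \beta\in\mathbb R^p}\mathbb P\big(|\widehat\gamma-\gamma|>M_n\kappa_n^{-1/2}\big)\to0 .$$

*(ii) There is $c>0$ such that, even if $\Sigma$ is known,*
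$$\liminf_{n\to\infty}\ \inf_{\bar\gamma}\ \sup_{F\in\mathcal F_n,\ \beta\in\mathbb R^p}\mathbb P\big(|\bar\gamma-\gamma|>c\,\kappa_n^{-1/2}\big)\ge\frac14,$$
*where the infimum is over all estimators, randomized or not.*

*Both statements also hold for estimators $\bar q$ of $q(\tau_n)$ under the loss $|\log(\bar q/q(\tau_n))|/|\log(1-\tau_n)|$, with $\widehat q^{\,*}(\tau_n)$ in (i).*

**Remark 3.2** (When filtering is free). In the setting of Theorem 3.2, the i.i.d. rate is attainable if and only if $m$ is at least of order
$$n^{1-2\gamma_0/(1-2\rho)}\log n\quad(\gamma_0<\tfrac12),\qquad k_n^*\log^2n\quad(\gamma_0=\tfrac12),\qquad k_n^*\log n\quad(\gamma_0>\tfrac12).$$
The choice of $k$ in (i) uses $(\gamma_0,\rho)$. We do not address adaptive choice of $k$.

### 3.3 Heavy tails that cannot be detected

Let $\gamma<1/2$ and $m\asymp n^a$. Then $K_n(\gamma)$ grows polynomially exactly when $a>1-2\gamma$. Below this exponent, the heavy tail may leave no trace in the data.

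**Theorem 3.3** (Indistinguishability from Gaussian errors). *Let $0<\gamma<1/2$ and $m\le n^a$ with $a<1-2\gamma$. There is a fixed distribution $F$, with $\overline F(t)=ct^{-1/\gamma}+O(e^{-t^2/2})$ and $c>0$, such that every sequence of tests $\psi_n$ satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_\beta\mathbb E_{\beta,\mathcal N(0,1)}\psi_n+\sup_\beta\mathbb E_{\beta,F}(1-\psi_n)\Big\}\ge1 .$$

## 4 Applications to least squares residuals and extremal regression

### 4.1 Least squares residuals

The same analysis shows when the usual procedure becomes biased.

**Theorem 4.1** (Bias of the least squares Hill estimator). *Work under the conditions of Theorem 3.1 with $\gamma<1/2$ and $p\to\infty$. The vector $\widehat\varepsilon^{\rm LS}$ of least squares residuals satisfies*
$$\mathrm{Hill}_k(\widehat\varepsilon^{\rm LS})=\widetilde\gamma-\frac{1+\gamma}{1+2\gamma}\,\frac{p\,\mathbb E\varepsilon_1^2}{m\,q_n^2}\,(1+o_{\mathbb P}(1))+o_{\mathbb P}(k^{-1/2}).$$

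For example, take Student errors with $\nu>2$ degrees of freedom, so that $\gamma=1/\nu$ and $\rho=-2/\nu$, and take $k$ proportional to $k_n^*$. Our estimator is equivalent to the oracle whenever $m\gg n^{(\nu+2)/(\nu+4)}\log n$. Within this range $q_n^2\asymp\sqrt k$, so the least squares version is equivalent to the oracle only when $p=o(n)$. Its bias is negative, so it understates the heaviness of the tail.

### 4.2 Extreme conditional quantiles

Let $\widehat\beta=(X^\top X)^{-1}X^\top(Y-\check\varepsilon)$. We estimate $Q_n=x^\top\beta+q(\tau_n)$ by $\widehat Q_n=x^\top\widehat\beta+\widehat q^{\,*}(\tau_n)$. Put $s_n^2=(n/\ell)\,\mathbb E\min(\varepsilon_1^2,q_n^2)$.

**Corollary 4.1** (Extremal regression). *Work under the conditions of Theorem 3.1(ii). Let $x=x_n$ be nonrandom with $x^\top\Sigma^{-1}x=O(p)$, and suppose that $s_n\sqrt k=o(q(\tau_n)\log d_n)$. Then*
$$\frac{\sqrt k}{\log d_n}\,\frac{\widehat Q_n-Q_n}{\widehat q^{\,*}(\tau_n)}\overset d\longrightarrow\mathcal N\Big(\frac\lambda{1-\rho},\gamma^2\Big).$$
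*The condition on $s_n$ is automatic if $\gamma\ge1/2$ and $n(1-\tau_n)$ is bounded.*

## Appendix A. Proofs of the upper bounds

Write $\alpha=1/\gamma$, $\alpha_0=1/\gamma_0$ and $\log_+x=\log\max(x,1)$. To treat Theorems 3.1 and 3.2(i) together, we let $F$ be either fixed, with $\gamma_0=\gamma$, or an arbitrary sequence of members of $\mathcal F_n$.

**Lemma A.1.** *In both cases,*
$$\frac{n\log n}{\ell}\,\mathbb E\min(1,\varepsilon_1^2/q_n^2)\to0.\tag{A.1}$$
*Moreover, $e_n(x)=\sqrt k\{(n/k)\overline F(q_nx)-x^{-\alpha}\}$ satisfies*
$$\sup_{x\ge1/4}x^{\alpha_0/2}|e_n(x)-e(x)|\to0\tag{A.2}$$
*for a continuous function $e$ with $e(1)=0$ and $e(x)=O(x^{-\alpha_0/2})$ at infinity.*

*Proof.* In both cases $k\le n^{1-c}$ for some $c>0$, $q_n\asymp(n/k)^{\gamma_0}$, and $\mathbb P(|\varepsilon_1|>t)\le Ct^{-\alpha_0}$ on $[1,q_n]$. The expectation in (A.1) is therefore at most of order $(k/n)^{2\gamma_0}$, $(k/n)\log n$ or $k/n$ in the three regimes. Since $k=o(K_n)$, (A.1) follows.

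Under $\mathcal C_2$, the convergence in that condition is uniform on $x\ge1/4$ with weight $x^{\alpha/2}$ (de Haan and Ferreira, 2006, Theorem 2.3.9). Take $t=q_n$, let $x\uparrow1$ and use $\overline F(q_n)\le k/n\le\overline F(q_n-)$. This gives $(n/k)\overline F(q_n)=1+o(k^{-1/2})$. Hence (A.2) holds, with $e$ equal to $\lambda$ times the limit in $\mathcal C_2$. On $\mathcal F_n$, one has directly $|e_n(x)|\le C\sqrt k(k/n)^{-\rho}x^{-\alpha}$. As $k=o(k_n^*)$, (A.2) holds with $e=0$. ∎

**Lemma A.2.** *One has $\|\varepsilon-\check\varepsilon\|=O_{\mathbb P}(\sqrt\ell\,s_n)$ and $s=o_{\mathbb P}(q_n/\sqrt{\log n})$. Moreover,*
$$\widehat\varepsilon=\varepsilon+s(G+\omega\theta),\tag{A.3}$$
*where $\|\theta\|=1$, $\omega=O_{\mathbb P}(1)$, and $G\sim\mathcal N(0,I_n)$ is independent of $(\varepsilon,s,\theta)$.*

*Proof.* The subspace $\mathrm{col}(X)^\perp$ is uniformly distributed. By the polar decomposition, $B$ is a standard Gaussian matrix independent of $\varepsilon$.

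We use the following result (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Section 11.4). There are absolute constants $c,C$ such that, if $n\ge C\ell$ and $j\le c\ell/\log(en/\ell)$, then for each fixed $\varepsilon\in\mathbb R^n$, with probability at least $1-Ce^{-c\ell}$,
$$\|\varepsilon-\check\varepsilon\|\le C\min\{\|\varepsilon-z\|:z\text{ has at most }j\text{ nonzero entries}\}.$$
By (A.1), only $o_{\mathbb P}(\ell/\log n)$ errors exceed $q_n$ in absolute value. The others have sum of squares $O_{\mathbb P}(\ell s_n^2)$. This proves the first claim.

Write $d=\varepsilon-\check\varepsilon=\|d\|\theta$ and $\chi=\|B_2\theta\|$. Then $\chi^2$ is chi-squared with $\ell$ degrees of freedom, and $s=\|d\|\chi/\ell=O_{\mathbb P}(s_n)$. The second claim now follows from (A.1).

Given $(\varepsilon,B_1,B_2\theta)$, the vector $G_\perp=(I-\theta\theta^\top)B_2^\top B_2\theta/\chi$ is standard Gaussian on $\theta^\perp$. Put $G=G_\perp+Z\theta$ with an independent $Z\sim\mathcal N(0,1)$. Since $\widehat\varepsilon=\check\varepsilon+(\chi^2/\ell)d+sG_\perp$, we obtain (A.3) with $\omega=(\chi^2-\ell)/\chi-Z$. ∎

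**Proposition A.3.** *Assume (A.2). Let $\widehat\varepsilon$ have the form (A.3), with $G\sim\mathcal N(0,I_n)$ independent of $\varepsilon$ and $0\le s=o_{\mathbb P}(q_n/\sqrt{\log n})$. Suppose that either $\omega=0$, or $(G,\omega,\theta)$ has the properties in Lemma A.2. Then $\widetilde\gamma-\gamma$ and $\widetilde q/q_n-1$ are $O_{\mathbb P}(k^{-1/2})$. Also, $T=\widehat\varepsilon_{n-k:n}$ satisfies $T/q_n\to1$ in probability, and*
$$\mathrm{Hill}_k(\widehat\varepsilon)=H(\gamma,s/T)+\widetilde\gamma-\gamma+o_{\mathbb P}(k^{-1/2}),\qquad T\Lambda(\gamma,s/T)^{-\gamma}=\widetilde q\,(1+o_{\mathbb P}(k^{-1/2})).$$

*Proof.* Rescale so that $q_n=1$. Let
$$N_z(x)=\frac1k\#\{i:z_i>x\},\qquad S_z(x)=\frac1k\sum_i\log_+(z_i/x),\qquad g_t(x)=x^{-\alpha}\Lambda(\gamma,t/x).$$
By (A.2) and Chebyshev's inequality, $U=N_\varepsilon(1)-1$ and $V=S_\varepsilon(1)-\gamma$ are $O_{\mathbb P}(k^{-1/2})$.

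*Step 1: a uniform expansion.* Let $t_n=o(1/\sqrt{\log n})$ and $\eta_n\to0$. We claim that, uniformly over $0\le t\le t_n$ and $|x-1|\le\eta_n$,
$$\begin{aligned}N_{\varepsilon+tG}(x)&=g_t(x)+U+o_{\mathbb P}(k^{-1/2}),\\ S_{\varepsilon+tG}(x)&=g_t(x)H(\gamma,t/x)+V+o_{\mathbb P}(k^{-1/2}).\end{aligned}\tag{A.4}$$
For $y\ge1/2$,
$$\mathbb EN_{\varepsilon+tG}(y)=g_t(y)+k^{-1/2}\,\mathbb E[e_n(y-tZ);|tZ|\le y/2]+O(ne^{-y^2/(8t^2)}).$$
By (A.2), this equals $g_t(y)+k^{-1/2}\{e(y)+o(y^{-\alpha_0/4})\}$ uniformly. Evaluating at $y=x$, and integrating against $dy/y$ over $[x,\infty)$, shows that (A.4) holds for the expectations.

It remains to control the centered sums of
$$1\{\varepsilon_i+tG_i>x\}-1\{\varepsilon_i>1\}\quad\text{and}\quad\log_+\frac{\varepsilon_i+tG_i}x-\log_+\varepsilon_i .$$
These form VC-subgraph classes of bounded index, with envelopes
$$1\{|\varepsilon_i-1|\le\eta_n+t_n|G_i|\}\quad\text{and}\quad2(\eta_n+t_n|G_i|)\,1\{\varepsilon_i+t_n|G_i|>1/2\}.$$
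Both envelopes have second moment $o(k/n)$, as one sees by splitting at $|G_i|=2\sqrt{\log n}$. For such a class with envelope $E$, the expected supremum of the centered sums is at most $C(n\mathbb EE^2)^{1/2}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This is $o(\sqrt k)$, which proves (A.4).

*Step 2: the term $s\omega\theta$.* Let $z=\varepsilon+sG$. There is nothing to prove if $s\omega=0$. With probability tending to 1, only the $O_{\mathbb P}(k)$ indices with $\varepsilon_i>1/4$ contribute to $S_z(x)$ or $S_{\widehat\varepsilon}(x)$ for $x\ge1/2$. The Cauchy–Schwarz inequality gives
$$\sup_{x\ge1/2}|S_{\widehat\varepsilon}(x)-S_z(x)|=O_{\mathbb P}(s/\sqrt k)=o_{\mathbb P}(k^{-1/2}).$$
Next let $x_n\to1$ in probability be a function of $(\varepsilon,s)$. On $\{|\omega|\le M\}$,
$$k|N_{\widehat\varepsilon}(x_n)-N_z(x_n)|\le\#\{i:|z_i-x_n|\le Ms|\theta_i|\}.$$
With probability tending to 1, all these indices lie in $\mathcal I=\{i:|\varepsilon_i-x_n|\le s(2\sqrt{\log n}+M)\}$, and $|\mathcal I|=o_{\mathbb P}(k)$. Given $(\varepsilon,s,\theta)$, the expected count within $\mathcal I$ is at most $M\sum_{\mathcal I}|\theta_i|\le M|\mathcal I|^{1/2}$. Thus $N_{\widehat\varepsilon}(x_n)-N_z(x_n)=o_{\mathbb P}(k^{-1/2})$.

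*Step 3: inversion.* As $t\to0$, $g_t(x)-x^{-\alpha}\to0$ in $C^1[1/2,2]$. For fixed $\delta>0$, we may therefore define $x_\pm$ by $g_s(x_\pm)=1-U\mp\delta/\sqrt k$, and $x_\pm\to1$ in probability. By Steps 1 and 2, $N_{\widehat\varepsilon}(x_+)<1<N_{\widehat\varepsilon}(x_-)$ with probability tending to 1, in which case $x_-<T\le x_+$. Hence $T\to1$ and
$$g_s(T)=1-U+o_{\mathbb P}(k^{-1/2}),\qquad\mathrm{Hill}_k(\widehat\varepsilon)=S_{\widehat\varepsilon}(T)=H(\gamma,s/T)-\gamma U+V+o_{\mathbb P}(k^{-1/2}).$$
The case $s=0$ gives $\widetilde q^{\,-\alpha}=1-U+o_{\mathbb P}(k^{-1/2})$ and $\widetilde\gamma=\gamma-\gamma U+V+o_{\mathbb P}(k^{-1/2})$. Comparing the two cases concludes the proof. ∎

**Proof of Theorems 3.1 and 3.2(i).** As $t\to0$, dominated convergence gives $H(\gamma,t)\to\gamma$ and $\gamma\log\Lambda(\gamma,t)\to0$, locally uniformly in $\gamma$ and together with their $\gamma$-derivatives. Lemma A.2, Proposition A.3 and the mean value theorem then show that $\widehat\gamma$ is well defined with probability tending to 1, and that
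$$\widehat\gamma=\widetilde\gamma+o_{\mathbb P}(k^{-1/2}),\qquad\widehat q=\widetilde q\,(1+o_{\mathbb P}(k^{-1/2})).$$
Theorem 3.1 follows from the i.i.d. limit theorems (de Haan and Ferreira, 2006, Theorems 3.2.5 and 4.3.8).

On $\mathcal F_n$ one has $q(\tau)=\{c/(1-\tau)\}^\gamma\{1+O((1-\tau)^{-\rho})\}$. Both losses in Theorem 3.2 are therefore $O_{\mathbb P}(k^{-1/2})$ along every sequence in $\mathcal F_n$. Their laws do not depend on $\beta$, and $k^{-1/2}=o(M_n\kappa_n^{-1/2})$. ∎

**Proof of Theorem 4.1.** Let $P$ project onto $\mathrm{col}(X)^\perp$ and let $\theta=\varepsilon/\|\varepsilon\|$. By rotation invariance,
$$P\theta=b\theta+\sqrt{b(1-b)}\,G_\perp/\|G_\perp\|,$$
where $b\sim\mathrm{Beta}(m/2,p/2)$, $G_\perp=G-(\theta^\top G)\theta$, and $G$ is standard Gaussian and independent of $\varepsilon$. Thus
$$P\varepsilon/b=(1-t\,\theta^\top G/\|\varepsilon\|)\,\varepsilon+tG,\qquad t^2=\frac{(1-b)\|\varepsilon\|^2}{b\|G_\perp\|^2}=\frac pm\,\mathbb E\varepsilon_1^2\,(1+o_{\mathbb P}(1)).$$
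So $\widehat\varepsilon^{\rm LS}=P\varepsilon$ is, with probability tending to 1, a positive multiple of $\varepsilon+sG$ with $s=t(1+o_{\mathbb P}(1))$. Apply Proposition A.3 with $\omega=0$. Finally, $\Lambda(\gamma,t)=1+\alpha(\alpha+1)t^2/2+O(t^4)$ gives $H(\gamma,t)=\gamma-\frac{\alpha+1}{\alpha+2}t^2+O(t^4)$. ∎

**Proof of Corollary 4.1.** We have $x^\top(\widehat\beta-\beta)=w^\top(\varepsilon-\check\varepsilon)$, where $w=X(X^\top X)^{-1}x$. Given $(\mathrm{col}(X),B,\varepsilon)$, the direction of $w$ is uniform in $\mathrm{col}(X)$. Also, $\|w\|^2$ is distributed as $x^\top\Sigma^{-1}x/\chi^2_{m+1}$. Hence
$$x^\top(\widehat\beta-\beta)=O_{\mathbb P}(\|\varepsilon-\check\varepsilon\|/\sqrt m)=O_{\mathbb P}(s_n),$$
and Theorem 3.1(ii) applies. For the last assertion, use $s_n=o(q_n)$ and $q(\tau_n)/q_n\sim d_n^\gamma$. ∎

## Appendix B. Proofs of the lower bounds

Here $B$ is an $m\times n$ standard Gaussian matrix independent of $\varepsilon$, and $P_F$ is the law of $(B,B\varepsilon)$. We write $\mathrm{TV}$ for total variation distance, $|\nu|$ for the mass of a positive measure $\nu$, $\mathrm{Dir}_0$ for the unit mass at 0, and $\varphi_v$ for the $\mathcal N(0,v)$ density.

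### B.1 Reduction and moment matching

**Lemma B.1.** *For any test of $F$ against $F'$ based on $(X,Y)$, the two error probabilities, each maximized over $\beta$, sum to at least $1-\mathrm{TV}(P_F,P_{F'})$.*

*Proof.* Give $\beta$ the prior $\mathcal N(0,tI_p)$, and let $P$ project onto $\mathrm{col}(X)^\perp$. As $t\to\infty$, the distance between the laws of $(X,X\beta+\varepsilon)$ and $(X,X\beta+P\varepsilon)$ tends to 0 by dominated convergence. The second pair can be simulated from $(B,B\varepsilon)$: draw $X$ given $\mathrm{col}(X)=\ker B$, and use $P\varepsilon=B^\top(BB^\top)^{-1}B\varepsilon$. ∎

Call $\Phi=\sum_{j=0}^{j_*}\pi_j\mathcal N(0,4^j)$ a *Gaussian component* if $|\Phi|\le1/2$, $j_*=O(\log n)$, and $n\pi_j\ge\max(8m,\log^2n)$ for all $j$. Set
$$v_0=\frac n{32}\sum_j\pi_j4^j .$$
If $F\ge\Phi$, generate the errors with mixture labels, and let $S_j$ be the set of indices drawn from the $j$th Gaussian. With probability tending to 1, $|S_j|\ge n\pi_j/2\ge4m$ for all $j$.

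The smallest singular value of an $m\times r$ standard Gaussian matrix, $r\ge m$, exceeds $\sqrt r-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt r/4$ gives $\sum_j4^jB_{S_j}B_{S_j}^\top\succeq v_0I_m$ with probability tending to 1. Given the labels and these columns, the Gaussian errors then contribute $\sqrt{v_0}Z$, with $Z\sim\mathcal N(0,I_m)$, plus further independent Gaussian noise. When comparing two laws that both dominate $\Phi$, we may remove this further noise, since doing so can only increase the distance.

The next lemma uses moment matching, as in Lepski et al. (1999).

**Lemma B.2.** *Let $F,F'$ dominate a Gaussian component $\Phi$, and suppose that $F-F'$ has vanishing moments of orders $0,\dots,J$. For $J<r\le J+1$,*
$$\mathrm{TV}(P_F,P_{F'})\le o(1)+C_J\,n\,(m/v_0)^{r/2}\int|x|^r\,|F-F'|(dx).$$

*Proof.* After the reduction above, change the law of the remaining errors one at a time. Given the corresponding column $b$, one change costs at most the total variation norm of $\int\mathcal N(xb,v_0I_m)\,(F-F')(dx)$. The shifted density $\varphi_1(\cdot-h)$ differs in $L^1$ from its Taylor polynomial of degree $J$ in $h$ by at most $C_J\min(|h|^J,|h|^{J+1})\le C_J|h|^r$. Take $h=x\|b\|/\sqrt{v_0}$. The polynomial integrates to zero against $F-F'$, and $\mathbb E\|b\|^r\le C_Jm^{r/2}$. ∎

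For given $J$, fix bounded functions $g_0,\dots,g_J$ supported in $[1,2]$ with $\int x^ig_j(x)\,dx=1\{i=j\}$ for $0\le i,j\le J$. We identify densities with measures.

**Proof of Theorem 3.3.** Let $\alpha=1/\gamma$ and $J=\lceil\alpha\rceil-1$, and choose $r$ with $\max(J,2/(1-a))<r<\alpha$. For small $c'>0$,
$$F=\varphi_1+c'\Big(x^{-\alpha-1}1\{x\ge1\}-\sum_{j\le J}\frac{g_j}{\alpha-j}\Big)$$
is a probability density dominating $\varphi_1/2$. Its first $J$ moments are those of $\varphi_1$. Lemma B.2 with $v_0=n/64$ bounds the distance by $o(1)+Cn^{1-(1-a)r/2}\to0$. Apply Lemma B.1. ∎

### B.2 The noise created by the other errors

We turn to Theorem 3.2(ii). From now on, $\gamma=\gamma_0$, $\alpha=1/\gamma$ and $K=K_n(\gamma)$. Passing to subsequences, we may assume that either $K\le k_n^*$ or $K>k_n^*$. The second case is classical and is treated at the end. In the first, there is $\eta\in(0,a)$ such that, for large $n$,
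$$n^a\le K\le m\le n^{1-2\eta}.$$

Let $f_0(x)=(\alpha/8)x^{-\alpha-1}$ on $[1,\infty)$. Take $\pi_j=c_12^{-j\alpha}$, and let $j_*$ be the largest $j$ with $n\pi_j\ge8m$. Thus $2^{j_*}\asymp(n/m)^\gamma$. Since $\varphi_1(y)\le C\min(1,|y|^{-\alpha-2})$, we can fix $c_1=c_1(\alpha)$ so small that $|\Phi|\le1/8$ and the density of $\Phi$ on $[1,\infty)$ is at most
$$\tfrac18f_0(x)\min(1,2^{j_*}/x).\tag{B.1}$$
The variance $v_0$ is of order $n$, $n\log n$ or $n^{2\gamma}m^{1-2\gamma}$ according as $\alpha>2$, $\alpha=2$ or $\alpha<2$.

For $\alpha<2$ this is too little noise, and we use a second component. Let $K'=C_1m/\log n$, with $C_1$ a large constant, and set
$$u_*=(n/K')^\gamma,\qquad\Psi=\tfrac18f_0\,1_{[2^{j_*},u_*]} .$$
For $\alpha\ge2$, set $\Psi=0$. The errors drawn from the mixture component $\Psi+(1/8-|\Psi|)\mathrm{Dir}_0$ form a vector $\zeta\in\mathbb R^{n'}$. We condition on the labels and on the nonzero values $z_1\ge\dots\ge z_M$ of $\zeta$. Their positions in $\zeta$ remain uniformly random. Put $v=v_0+\sum z_i^2$.

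For $\alpha<2$, with probability tending to 1, we have $n'\ge n/10$, $M=O(m)$, $v\asymp K'u_*^2$, and
$$v-\sum_{i\le j}z_i^2\ge v\,e^{-C_0j/K'}\qquad(0\le j\le M),\tag{B.2}$$
where $C_0$ depends only on $\alpha$.

To see this, note that by binomial concentration each interval $(x/2,x]$ with $x=u_*2^{-l}\ge2^{j_*+1}$ contains a number of values of order $nx^{-\alpha}$. This gives the order of $v$. It also gives (B.2) for $j\le cK'$ with $c$ small, because $z_i\le u_*$. For $j>cK'$, take the highest such interval containing at least $2j$ values. It has $x^\alpha\gtrsim n/j$, so the left side of (B.2) is at least of order $nx^{2-\alpha}\gtrsim v(j/K')^{1-2\gamma}$. If there is no such interval, then $j\gtrsim m$, and $v_0$ alone gives the same bound. This implies (B.2). We fix $C_1=4C_0/\eta$.

In all three regimes we now have $v\log n\asymp m(n/K)^{2\gamma}$. We may therefore fix $c_2>0$ so that $u=c_2(n/K)^\gamma$ satisfies
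$$mu^2\le(\eta/40)^2\,v\log n,\qquad\text{while}\qquad v\le v_0(\log n)^C .\tag{B.3}$$

Let $B'$ be an $m\times n'$ standard Gaussian matrix, let $W=B'\zeta+\sqrt{v_0}Z$, and let $f$ be the conditional density of $W$ given $B'$. The next lemma shows that $W$ hides one further error about as well as Gaussian noise of variance $v$ would. Its proof uses a second moment identity familiar from sparse regression (Reeves et al., 2019). It also uses the principle that nearly orthogonal vectors have nearly Gaussian projections (Diaconis and Freedman, 1984; Reeves, 2017).

**Lemma B.3.** *Let $b\sim\mathcal N(0,I_m)$ be independent of $(B',W)$. Uniformly over $0<x\le u$ and over configurations satisfying the bounds above,*
$$\mathbb P\{f(W)>n^{\eta/4}f(W+xb)\}=O(n^{-2}).$$

*Proof.* Write the conditional density of $W_1$ given $(B',W_2,\dots,W_m)$ as $h\varphi_v$. We claim that
$$\mathbb P(|h(y)-1|>1/2)\le n^{-3}\qquad\text{for }|y|\le4\sqrt{v\log n}.\tag{B.4}$$

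*The claim implies the lemma.* Outside an event of probability at most $e^{-m/2}$, one has $\|b\|\le2\sqrt m$. By rotation invariance and (B.3), we may replace $xb$ by $(t,0,\dots,0)$, with $0\le t\le(\eta/20)\sqrt{v\log n}$. Since $W_1\sim\mathcal N(0,v)$, we have $|W_1|\le2\sqrt{v\log n}$ outside an event of probability $O(n^{-2})$.

The conditional density $h\varphi_v$ is at most $v_0^{-1/2}$. Integrating (B.4) in $y$ therefore shows that $h(W_1)$ and $h(W_1+t)$ lie in $[1/2,3/2]$, outside a further event of probability $O(n^{-3}\sqrt{v\log n/v_0})=O(n^{-2})$. On the remaining event,
$$\frac{f(W)}{f(W+xb)}\le3\exp\Big(\frac{t|W_1|}v+\frac{t^2}{2v}\Big)\le n^{\eta/4}.$$

It remains to prove (B.4). If $\alpha\ge2$, then $h=1$. Suppose $\alpha<2$. Let $\mu$ be the posterior law of $\zeta$ given rows $2,\dots,m$ of $(B',W)$, and let $g$ be the first row of $B'$. Then $g$ is independent of $\mu$, and
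$$h(y)=\int\frac{\varphi_{v_0}(y-\langle g,\zeta\rangle)}{\varphi_v(y)}\,\mu(d\zeta).$$

*Posterior draws are nearly orthogonal.* Let $\zeta^1,\zeta^2,\dots$ be independent draws from $\mu$. Let $Q$ be the law under which $W_2,\dots,W_m$ are i.i.d. $\mathcal N(0,v)$ and independent of $B'$. Let $L_\zeta$ be the likelihood ratio of rows $2,\dots,m$ with respect to $Q$, and let $\bar L$ be its prior mean.

For a set $\mathcal A$ of pairs, let $L_{\mathcal A}$ be the mean of $L_\zeta L_{\zeta'}1_{\mathcal A}$ over two independent prior draws. Since $L_{\mathcal A}\le\bar L^2$,
$$\mathbb P\{(\zeta^1,\zeta^2)\in\mathcal A\}=\mathbb E_Q[L_{\mathcal A}/\bar L]\le(\mathbb E_QL_{\mathcal A})^{1/2}.$$
With $\varrho=\langle\zeta,\zeta'\rangle/v$, each row contributes to $\mathbb E_QL_\zeta L_{\zeta'}$ the factor
$$\int\frac{\exp\{-y^2/(1+\varrho)+y^2/2\}}{\sqrt{2\pi(1-\varrho^2)}}\,dy=\frac1{1-\varrho}.$$
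If the two supports share $j$ indices, then $0\le\langle\zeta,\zeta'\rangle\le\sum_{i\le j}z_i^2$. By (B.2), $\mathbb E_QL_\zeta L_{\zeta'}\le e^{C_0jm/K'}=n^{\eta j/4}$.

The prior probability of sharing $j$ indices is at most $\{eM^2/(jn')\}^j$. For $j\ge j_0=mn^{-\eta}$, this is at most $(Cn^{-\eta})^j$. Since $j_0\to\infty$, summing over $j\ge j_0$ shows that $\zeta^1$ and $\zeta^2$ share fewer than $j_0$ indices, outside an event whose probability is smaller than any power of $n$. Off that event,
$$0\le\langle\zeta^1,\zeta^2\rangle/v\le j_0u_*^2/v\le Cn^{-\eta}\log n.\tag{B.5}$$

*High moments of $h-1$.* Fix an integer $r>4/\eta$. Let $\Gamma$ be the $2r\times2r$ matrix with unit diagonal and off-diagonal entries $\langle\zeta^l,\zeta^{l'}\rangle/v$. Expanding the power and integrating over $g$ gives $\mathbb E(h(y)-1)^{2r}=\mathbb E\,\Xi(\Gamma)$, where
$$\Xi(\Gamma)=\sum_{S\subset\{1,\dots,2r\}}(-1)^{|S|}(\det\Gamma_S)^{-1/2}\exp\Big\{-\frac{y^2}{2v}\big(\mathbf 1^\top\Gamma_S^{-1}\mathbf 1-|S|\big)\Big\}$$
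and $\Gamma_S$ is the principal submatrix indexed by $S$. Since $\varphi_{v_0}(\cdot)/\varphi_v(y)\le n^9$, we always have $|\Xi(\Gamma)|\le n^{18r}$.

As a function of the entries above the diagonal, $\Xi$ is holomorphic on the polydisc of radius $1/\log n$. It is bounded there by a constant $C_r$, because $y^2/v\le16\log n$. It vanishes when all off-diagonal entries in some row $l$ vanish, because the terms $S$ and $S\cup\{l\}$ then cancel. Every monomial in its Taylor series therefore involves all $2r$ indices, and so has degree at least $r$.

By the Schwarz lemma, $|\Xi(\Gamma)|\le C_r(\log n\cdot\max_{l\ne l'}|\Gamma_{ll'}|)^r$ on the polydisc. With (B.5), this gives $\mathbb E(h(y)-1)^{2r}=O((n^{-\eta}\log^2n)^r)$. Markov's inequality yields (B.4). ∎

### B.3 Sparse perturbations below the level $u$

**Lemma B.4.** *Let $F,F'$ dominate $\Phi+\Psi+\frac14\mathrm{Dir}_0$. Suppose that, away from 0, $F-F'$ has positive and negative parts $\nu,\nu'$ supported in $(0,u]$, with*
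$$\int x^2d\nu=\int x^2d\nu',\qquad n(|\nu|+|\nu'|)\le N:=\sqrt m\,n^{\eta/4}.$$
*Then $\mathrm{TV}(P_F,P_{F'})\to0$.*

*Proof.* There is a positive measure $F_*$ such that
$$F=\Phi+\{\Psi+(\tfrac18-|\Psi|)\mathrm{Dir}_0\}+\{\nu+(\tfrac18-|\nu|)\mathrm{Dir}_0\}+F_*,$$
and $F'$ has the same decomposition with $\nu'$ in place of $\nu$. Condition as in Sections B.1 and B.2, and also on the errors drawn from $F_*$ and their columns. These variables have the same law under both hypotheses. It then suffices to compare the laws of $(B',B'',y)$, where
$$y=W+B''\xi .$$
Here $B''$ has $n''\le n$ independent standard Gaussian columns $b_i$. The $\xi_i$ are i.i.d. with law $8\nu+(1-8|\nu|)\mathrm{Dir}_0$, or its analogue for $\nu'$.

*The matrix $B''$ is nearly independent of $(B',y)$.* The pairs $(b_i,\xi_i)$ are independent. Apply the chain rule for mutual information, and in the $i$th term reveal all the other pairs. This gives
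$$I(B'';B',y)\le\sum_iI(b_i;W+\xi_ib_i\mid B').\tag{B.6}$$
Each term is at most the mean Kullback–Leibler divergence of the law of $W+\xi_ib_i$ given $(B',b_i)$ from $f$. Let $w=8|\nu|\le8N/n$ and $\psi(t)=t\log t-t+1$. By convexity, each term is at most
$$\sup_{0<x\le u}\mathbb E\,\psi(1+w(R-1)),\qquad R=f(W-xb)/f(W).$$
Use $\psi(t)\le(t-1)^2$ when $R\le n^{\eta/4}$, and $\psi(t)\le(t-1)\log t$ otherwise. After a change of measure, the expectation is at most
$$w^2n^{\eta/2}+w\,\mathbb E[\log R';\,R'>n^{\eta/4}],\qquad R'=f(W)/f(W+xb).$$
Data processing for the chi-squared divergence gives $\mathbb E[R'\mid b]\le\exp(x^2\|b\|^2/v_0)$. By Markov's inequality and (B.3), $\mathbb E\log_+^2R'\le(\log n)^C$. Lemma B.3 and the Cauchy–Schwarz inequality now bound (B.6) by
$$CN^2n^{\eta/2-1}+CN(\log n)^C/n .$$
This tends to 0, because $N^2\le n^{1-3\eta/2}$. By Pinsker's inequality, under either hypothesis we may replace $B''$ by an independent copy at cost $o(1)$.

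*The laws of $(B',y)$ nearly agree.* Jointly with $B'$, the vector $y$ has the law of $B'\zeta+(v_0+\|\xi\|^2)^{1/2}Z$. The mean of $\|\xi\|^2$ is the same under both hypotheses, and its variance is at most $8Nu^4$. Also,
$$\mathrm{TV}\big(\mathcal N(0,tI_m),\mathcal N(0,t'I_m)\big)\le C\sqrt m\,|t-t'|/\min(t,t').$$
Replacing $\|\xi\|^2$ by its mean therefore costs at most $C\sqrt{mN}\,u^2/v_0\le(\log n)^C\sqrt{N/m}\to0$. ∎

### B.4 Proof of Theorem 3.2(ii)

*The two distributions.* Let $F_0$ have density $f_0$ on $[1,\infty)$, agree with $\Phi$ on $(-\infty,1)\setminus\{0\}$, and put its remaining mass, at least $3/4$, at 0. Let $\delta=c_3K^{-1/2}$, with $c_3$ small, and
$$\Delta(x)=f_0(x)\{\vartheta(u/x)^\delta-1\},\qquad x\ge1 .$$
If $\alpha\ge2$, take $\vartheta=1$. If $\alpha<2$, choose $\vartheta$ so that $\int_1^ux^2\Delta=0$. Then $\vartheta=1+O(\delta)$, because $\int_0^1y^{1-\alpha}(y^{-\delta}-1)\,dy=O(\delta)$. In both cases,
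$$|\Delta|\le C\delta(\log n)f_0\ \text{ on }[1,u],\qquad\int_u^\infty\Delta^2/f_0\le C\delta^2u^{-\alpha}\le C'c_3^2/n.\tag{B.7}$$

Put $\eta'=\eta/\{4(\alpha+3)\}$ and $u'=un^{-\eta'}$, so that $u'\to\infty$. Fix an integer $J\ge\max(2,1/\eta')$. The functions $\tilde g_j(x)=u'^{-j-1}g_j(x/u')$ have the same moments up to order $J$ as the $g_j$. For $0\le j\le J$, let $\mu_j=\int_1^{u'}x^j\Delta$, and define
$$\theta_2=\int_1^ux^2\Delta,\qquad\theta_j=\mu_j1\{j\le\alpha\}\ \ (j\ne2),\qquad\tilde\theta_j=\mu_j-\theta_j .$$
By (B.7) and the choice of $\vartheta$,
$$|\theta_j|\le C\delta\log^2n,\qquad|\tilde\theta_j|\,u'^{-j}\le C\delta(\log n)\,u'^{-\alpha}n^{2\eta'}.\tag{B.8}$$
Define three signed measures:
$$\begin{aligned}D_1&=\Delta1_{[1,u']}-\sum_j\theta_jg_j-\sum_j\tilde\theta_j\tilde g_j,\\ D_2&=\Delta1_{(u',u]}+\sum_j\tilde\theta_j\tilde g_j-w_2\mathrm{Dir}_0,\\ D_3&=\Delta1_{(u,\infty)}-w_3\mathrm{Dir}_0,\end{aligned}$$
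where $w_2,w_3$ make the total masses zero. Set $F_1=F_0+D_1+D_2+D_3$.

Consider the four measures $F_0$, $F_0+D_3$, $F_0+D_3+D_2$ and $F_1$. By (B.7) and (B.8), each has density $(1+o(1))f_0$ on $[1,Cu]$, for any fixed $C$. Each has density at least $f_0(x)u/(2x)$ beyond $u$, and an atom of size at least $1/2$ at 0. Since $2^{j_*}=o(u)$, and $u_*\asymp u$ when $\alpha<2$, (B.1) shows that all four are probability measures dominating $\Phi+\Psi+\frac14\mathrm{Dir}_0$.

For $t\ge2$,
$$\overline F_0(t)=\tfrac18t^{-\alpha},\qquad\overline F_1(t)=\frac{\alpha\vartheta u^\delta}{8(\alpha+\delta)}\,t^{-\alpha-\delta}.$$
Both left tails are those of the symmetric measure $\Phi$, so they are controlled by (B.1). Since $\delta\log n\to0$, both laws belong to $\mathcal F_n$ for large $L$ and $n$.

*Their distance.* We add the three perturbations in turn.

1. By (B.7), $\chi^2(F_0+D_3,F_0)\le Cc_3^2/n$. For small $c_3$, adding $D_3$ changes the law of $\varepsilon$ itself by at most $1/4$ in total variation.
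2. The measure $D_2$ has zero second moment, since $\tilde\theta_2=-\int_{u'}^ux^2\Delta$. It is supported in $[0,u]$, and $n$ times its total variation is at most $C\sqrt K(\log n)\,n^{(\alpha+2)\eta'}\le N$. By Lemma B.4, adding it costs $o(1)$.
3. The measure $D_1$ is supported in $[1,2u']$, and its moments of orders $0,\dots,J$ vanish. By Lemma B.2 and (B.3), adding it costs at most $o(1)+Cn\{(\log n)^Cn^{-\eta'}\}^{J+1}=o(1)$.

Thus $\mathrm{TV}(P_{F_0},P_{F_1})\le1/4+o(1)$.

*Their separation.* The two indices differ by an amount of order $\delta$. The $\tau_n$-quantiles $q_0,q_1$ satisfy
$$(\alpha+\delta)\log(q_1/q_0)=-\delta\log(q_0/u)+O(\delta).$$
Since $K\ge n^a$ and $n(1-\tau_n)\le1$,
$$\log(q_0/u)=\gamma\log\frac K{n(1-\tau_n)}+O(1)\ge a\gamma|\log(1-\tau_n)|-O(1).$$
An estimator with loss at most a small multiple of $\delta$, in either loss, therefore yields a correct test of $F_0$ against $F_1$. Lemma B.1 proves the result when $K\le k_n^*$.

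*The case $K>k_n^*$.* We follow Hall and Welsh (1984). Let $u=(n/k_n^*)^\gamma$ and $\delta=c_3(k_n^*)^{-1/2}=c_3u^{\rho\alpha}$. For $t\ge1$, take
$$\overline F_0(t)=t^{-\alpha},\qquad\overline F_1(t)=t^{-\alpha}\min\{1,(u/t)^\delta\}.$$
For $t\le u$,
$$|\overline F_1(t)-u^\delta t^{-\alpha-\delta}|\le2\delta t^{-\alpha}\log(u/t)\le Ct^{(\rho-1)\alpha},$$
so both laws belong to $\mathcal F_n$. Moreover, $\chi^2(F_1,F_0)\le C\delta^2u^{-\alpha}=Cc_3^2/n$. The separation is as above, with $k_n^*$ in place of $K$, and Lemma B.1 completes the proof. ∎
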